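# Learning Moral Graphs and Bayesian Networks in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network on $p$ binary variables with at most $k$ parents per node has at most $p2^k$ parameters, yet general-purpose algorithms take $p^{\Omega(k)}$ time to learn it. In the worst case this is believed to be unavoidable. This letter shows that a tiny random perturbation removes the difficulty. Let an adversary choose the graph and any conditional probability tables bounded away from zero, and let the entries then be perturbed by noise of size $\sigma$. We give an algorithm that, with high probability, recovers the moral graph and the Markov equivalence class exactly, using time and sample size polynomial in $p$, $2^k$, and $1/\sigma$. It needs no variable ordering, no bound on the number of children, and no assumption of strong faithfulness or correlation decay. The result also covers multinomial variables. A lower bound shows that polynomial dependence on each of the three quantities is necessary.

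## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional probability table per node. A basic question is whether the network can be learned from observations in time polynomial in the size of this description.

The general-purpose algorithms fall into three groups. Constraint-based algorithms such as PC search over conditioning sets (Spirtes, Glymour, & Scheines, 2000; Kalisch & Bühlmann, 2007). Score-based algorithms with guarantees search over parent sets (Chickering & Meek, 2015). Markov network algorithms search over interactions of high order (Klivans & Meka, 2017). In all three groups the exponent of $p$ grows with the number of parents $k$.

There is good reason for this. Structure learning is NP-hard even with unlimited data (Chickering, Heckerman, & Meek, 2004). Moreover, a single node can be a noisy parity of $k$ others, and the best known algorithms for finding such a parity take $p^{\Omega(k)}$ time (Valiant, 2015). Gaitonde, Moitra, and Mossel (2024) avoid this barrier for Markov networks by observing dynamics instead of independent samples.

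Some algorithms do have an exponent free of $k$. Those of Mokhtarian, Akbari, Ghassami, and Kiyavash (2021) and Franquesa Monés, Zhang, and Uhler (2026) use few independence tests, the latter when the undirected cliques of the essential graph are small. However, their tests can condition on almost all variables, which for unrestricted tables takes exponentially many observations. Gao and Aragam (2021) obtain polynomial bounds by assuming that conditional entropies reveal the ordering and that greedy selection prefers true parents.

Our starting point is the $p$-learning algorithm of Xu, Jia, and Liang (2019), which screens for supersets of the Markov blankets and then needs only $O(p^2)$ tests. Its analysis assumes a joint distribution with pairwise interactions, a bound on the largest eigenvalue of the covariance matrix, and a lower bound on nonzero coefficients that is uniform over conditioning sets. Ordinary faithfulness is usually defended on the ground that it holds for almost all parameters (Meek, 1995). These quantitative conditions cannot be defended in that way (see Uhler, Raskutti, Bühlmann, & Yu, 2013, for strong faithfulness). So it is natural to ask whether screening can give an exponent free of $k$ for almost all parameters on every graph.

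In this letter, we prove that it can, in the sense of smoothed analysis (Spielman & Teng, 2004). For example, take any DAG with $O(\log p)$ parents per node and any binary tables with entries in $[0.1,0.9]$, and perturb the entries by noise of size $p^{-10}$. Theorem 2 recovers the Markov equivalence class in time $p^{O(1)}$. To our knowledge, no polynomial bound was known for such networks, even with noise of constant size.

The closest earlier results concern supervised learning of one function of few variables. Blum and Langley (1997) observed that a random truth table is easy to learn from uniform inputs. Kalai, Samorodnitsky, and Teng (2009) treated perturbed product distributions, and Chandrasekaran and Klivans (2025) treated perturbed Markov random fields whose graph can be learned first. From Kalai et al. we take the idea of growing a list of monomials whose length is controlled by the sum of their squared coefficients. Sure independence screening rests on a similar count (Fan & Lv, 2008). In our problem the inputs are dependent, and their law is as hard to learn as the network itself. Three further ideas are needed:

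1. Any family of monomials can be ordered so that orthogonalization leaves every member a large residual. This replaces the eigenvalue condition.
2. The list at one stage affects the coefficients at the next, and could cancel them. We prevent this by adding noise whose size decreases from stage to stage. The use of noise to control adaptivity comes from adaptive data analysis (Dwork et al., 2015).
3. A perturbation of the true tables also smooths the tables of every Markov equivalent DAG. Hence nodes can be deleted in an order that depends on the graph alone.

Section 2 reviews the theory that we use. Section 3 presents the algorithm and the main theorem, whose proof is in the appendix. Section 4 gives the lower bound, and section 5 discusses the limits of the result.

## 2. A Brief Review of Markov Equivalence

Let $G$ be a DAG on $V=\{1,\dots,p\}$, with $p\ge2$, and let $X_v$ take values in $\{0,\dots,r_v-1\}$, with $r_v\ge2$. The joint distribution is

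$$P_\theta(x)=\prod_{v\in V}q_v(x_v\mid x_{Pa(v)}),\tag{2.1}$$

where $Pa(v)$ is the set of parents of $v$. The vector $\theta\in\mathbb R^D$ lists the free entries $q_v(x\mid a)$, $x\ge1$. The entry for $x=0$ takes the remaining mass.

The Markov blanket of a node consists of its parents, its children, and its spouses, that is, the other parents of its children. Given its blanket, a node is independent of all remaining nodes. Given its parents, it is independent of its other nondescendants. The moral graph joins each node to its blanket. A set is *ancestral* if it contains the parents of all its members. The marginal distribution on an ancestral set factorizes over the induced DAG (Lauritzen, 1996).

Two DAGs are Markov equivalent if and only if they have the same adjacencies and the same v-structures, that is, patterns $u\to c\leftarrow w$ with $u,w$ nonadjacent (Verma & Pearl, 1991). Equivalent DAGs represent the same distributions and have the same moral graph. They also have the same maximum number of parents. Indeed, they are connected by reversals of edges $u\to w$ with $Pa(w)=Pa(u)\cup\{u\}$ (Chickering, 1995), and each such reversal exchanges two in-degrees.

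Call $W\subseteq V$ *admissible* if it is ancestral in some DAG $H$ equivalent to $G$. Call $v\in W$ *removable from $W$ with blanket $S$* if $H$ can be chosen so that, in addition, $v$ has parent set $S$ and no child in $W$. In that case $S$ is the set of neighbors of $v$ in $W$, and $W\setminus\{v\}$ is admissible. Every nonempty admissible set has a removable node.

Finally, call a triple $(u,w\mid R)$ *linked* if $u$ and $w$ are adjacent or have a common child in $R$. Equivalent DAGs have the same linked triples.

## 3. Learning Smoothed Bayesian Networks

### 3.1 The Noisy Screening Algorithm.

The algorithm deletes removable nodes one at a time. A proposed blanket $S\subseteq W\setminus\{v\}$ for $v$ *passes* if independence tests report the following:

- **T1.** Independence for $(v,w\mid S)$, for all $w\in W\setminus(S\cup\{v\})$.
- **T2.** Dependence for $(v,u\mid R)$, for all $u\in S$ and $R\subseteq S\setminus\{u\}$.
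- **T3.** Dependence for $(u,w\mid R\cup\{v\})$, for all distinct $u,w\in S$ and $R\subseteq S\setminus\{u,w\}$.

A test is *accurate* if it reports independence whenever the conditional independence holds, and dependence whenever its triple is linked. Nothing is required in other cases, so weak dependence along long paths is harmless. The following criterion is a variant of that of Mokhtarian et al. (2021).

**Theorem 1.** *Let $W$ be admissible, and suppose that the tests in T1 to T3 are accurate. Then $S$ passes if and only if $v$ is removable from $W$ with blanket $S$.*

**Proof.** If $v$ is removable with blanket $S$, the independences in T1 hold and the triples in T2 and T3 are linked. Hence $S$ passes.

Conversely, suppose that $S$ passes. Choose an equivalent DAG in which $W$ is ancestral, and work in its restriction to $W$. By T1, $S$ contains all neighbors of $v$. It therefore contains the children of $v$, and by T1 again it contains the spouses.

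Suppose that some $u\in S$ is not adjacent to $v$. Let $R$ be the blanket of $v$ within the smallest ancestral set containing $u$ and $v$. That set contains no common child of $u$ and $v$, so $R\subseteq S\setminus\{u\}$. Then $X_v\perp X_u\mid X_R$, contrary to T2. Thus $S$ is the set of neighbors of $v$, and every spouse is a neighbor.

Next suppose that a child $c$ of $v$ is not adjacent to some other $w\in S$. We may assume that $w$ is not a descendant of $c$, since otherwise $w$ is also a child of $v$ and the two can be exchanged. Then $X_c\perp X_w\mid X_{Pa(c)}$. Here $v\in Pa(c)$ and $Pa(c)\setminus\{v\}\subseteq S\setminus\{c,w\}$, contrary to T3.

Now reverse all edges from $v$ to its children in $W$. No cycle is created, since $W$ remains ancestral and $v$ has no child in it. By the last two paragraphs, no v-structure is lost or created. Hence $v$ is removable with blanket $S$. □

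Our test for $(u,w\mid R)$ uses the log odds ratio

$$\Lambda=\log\frac{\pi_{11}\pi_{00}}{\pi_{10}\pi_{01}},\qquad \pi_{ab}=P_\theta(X_u=a,\ X_w=b,\ X_R=\mathbf 1).\tag{3.1}$$

The main task is to find the blanket of a removable node without trying all $p^{k}$ possibilities. The algorithm takes constants $k,\delta,\phi$, explained in section 3.2, and an error probability $\varepsilon\in(0,1)$. For a sufficiently large absolute constant $C_0$, put

$$N=\frac{p\phi}{\varepsilon\delta^{k}},\qquad \mu=\lceil C_0\log_2N\rceil,\qquad K=16^{\mu},\qquad L=\lceil\log_2k\rceil,$$

$$k_i=\min(2^i,k),\qquad \gamma_i=(\delta/2)^{k_i},\qquad B_T=\prod_{u\in T}\mathbf 1\{X_u=1\}.$$

Draw a first sample of size $K^9$ and a second sample of size $K^{31}$. Write $\hat E$ for the average over the first sample. All ties are broken by a fixed rule.

**Algorithm 1: Noisy Screening**

Start with $W=V$ and repeat steps a to c until $W$ is empty.

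**a. Screening for blankets.** Do the following for each $v\in W$. A *schedule* is a sequence of integers $\mu<m_1<\dots<m_i\le2\mu$ with $0\le i\le L$. Each schedule receives a list of sets. The empty schedule receives the singletons of $W\setminus\{v\}$. The list of $(m_1,\dots,m_i)$ is built from that of $(m_1,\dots,m_{i-1})$ as follows.

- **i.** Let $\mathcal F$ consist of all unions of one or two members of the earlier list that have at most $k$ elements. For $T,T'\in\mathcal F$, put
$$\hat\Gamma_{TT'}=\hat E[B_TB_{T'}],\qquad \hat b_T=\hat E[B_T\mathbf 1\{X_v=1\}],\qquad A=\hat\Gamma+\tfrac12\gamma_iI.$$
- **ii.** Order $\mathcal F$ from last to first. If $\mathcal F'$ is the family not yet placed, put in the last free position the member $T$ with the largest residual
$$\min\{c^\top Ac:\ c_T=1,\ c\text{ supported on }\mathcal F'\}.$$
In this order, compute the Cholesky factorization $A=QQ^\top$, with $Q$ lower triangular.
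- **iii.** Draw a fresh standard gaussian vector $g$ and set $z=Q^{-1}\hat b+2^{-m_i}g$. Keep the $K$ sets with the largest $|z_T|$, or all sets if there are fewer.

The *candidates* for $v$ are the empty set and the members of the lists with $i=L$.

**b. Testing the candidates.** Apply T1 to T3 to every candidate, using the second sample. A test reports independence if the empirical version of equation 3.1 is defined and is at most $K^{-14}/2$ in absolute value.

**c. Deleting a node.** Take the smallest $v$ that has a passing candidate $S$. Record $S$ as its parent set and delete $v$ from $W$. If there is no such node, report failure.

There are at most $2^\mu$ schedules. Each family $\mathcal F$ and each collection of candidates has at most $K^2$ members. The algorithm therefore uses $K^{O(1)}=N^{O(1)}$ operations, where we count real arithmetic, square roots, logarithms, and gaussian draws at unit cost.

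### 3.2 Consistency of the Noisy Screening Algorithm.

The graph $G$ is fixed and arbitrary. The parameter $\theta$ is drawn once from an unknown density $\rho$, and the observations are then drawn independently from $P_\theta$. We assume the following conditions:

**A.** *Sparsity:* Every node has at most $k$ parents, where $k\ge1$.

**B.** *Positivity:* For some $0<\delta<1/2$, the support of $\rho$ is a compact subset of the open set $\Theta$ on which all table entries exceed $\delta$.

**C.** *Smoothness:* For some $\phi\ge1$, every coordinate vector $e_j$, and every real $t$,
$$\int|\rho(\theta+te_j)-\rho(\theta)|\,d\theta\le\phi|t|.$$

If independent uniform noise on $[-\sigma,\sigma]$ is added to the free entries of arbitrary tables, condition C holds with $\phi=1/\sigma$. Condition C also allows dependent entries.

**Theorem 2.** *There is an absolute constant $C$ such that, under conditions A to C, algorithm 1 uses at most*

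$$\left(\frac{p\,\phi}{\varepsilon\,\delta^{k}}\right)^{C}$$

*observations and operations, and the following statements hold with probability at least $1-\varepsilon$:*

*i. The output is a DAG Markov equivalent to $G$. In particular, its moral graph is that of $G$.*

*ii. With tables estimated by frequencies in the second sample, the output reproduces every probability $P_\theta(x)$ within a factor of $e^{\varepsilon}$.*

The probability is over $\theta$, the data, and the gaussian draws. For fixed $\delta$, the bound is polynomial in $p$, $2^k$, $1/\sigma$, and $1/\varepsilon$. The number of children is unrestricted, so Markov blankets may have size $p-1$.

## 4. A Lower Bound on the Sample Size

None of $p$, $2^k$, and $1/\sigma$ can be replaced in theorem 2 by a subpolynomial function of itself, even with unlimited computation.

**Theorem 3.** *Let $1\le k<p$ and $0<\sigma\le1/4$. Let the variables be binary, with free entries independent and uniform on $[1/2-\sigma,1/2+\sigma]$. Suppose that a procedure using $n$ observations returns the moral graph with probability at least $0.9$ for every $G$ satisfying condition A. Then, for an absolute constant $c>0$,*

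$$n\ge c\,\sigma^{-2}\max\{p^2,(5/4)^k\}.$$

**Proof.** The law of the data under $G$ must be at total variation distance at least $0.8$ from every mixture of the laws under DAGs with other moral graphs.

First let $G$ consist of $s=\lfloor p/2\rfloor$ disjoint edges. Divide the range of the entries into $m=\lceil s/4\rceil$ equal intervals. Choose an edge at random, and condition on the two entries of its child lying in the same interval. The resulting law of $\theta$ has chi-square divergence $(m-1)/s\le1/4$ from the original law, so the total variation distance is at most $1/4$.

Now replace the second of these two entries by the first. By Pinsker's inequality, the law of the data moves by at most $4\sigma\sqrt n/m$. The result is the law under $G$ with a random edge deleted. Hence $1/4+4\sigma\sqrt n/m\ge0.8$, which gives the first bound.

For the second bound, give one node $j\in\{k-1,k\}$ parents and include no other edges. Compare each of these two models with the one in which that node is a fair coin. Condition on the other columns of the data, and let $n_a$ count the observations with parent configuration $a$. For independent $U,U'$ uniform on $[-\sigma,\sigma]$,

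$$1+\chi^2=\prod_aE(1+4UU')^{n_a}\le\exp\Big\{16\sigma^4\sum_a\binom{n_a}{2}\Big\}.$$

Here odd moments vanish, and we used $\binom{n_a}{2l}\le\binom{n_a}{2}^l/l!$. Two observations have the same parent configuration with probability at most $(5/8)^{k-1}$. Thus the Kullback–Leibler divergence is at most $8\sigma^4n^2(5/8)^{k-1}$. One of the two models must be at distance at least $0.4$ from the fair-coin model. Pinsker's inequality and $\sqrt{8/5}>5/4$ complete the proof. □

## 5. Discussion

We have shown that positive discrete Bayesian networks can be learned exactly in smoothed polynomial time. On every graph, and inside every parameter cube of inverse polynomial width, one algorithm succeeds on all but a small fraction of the tables. Thus screening followed by testing, as proposed by Xu et al. (2019), can achieve an exponent free of $k$ without restricting the form of the tables.

The result classifies the complexity of the problem and does not yet give a practical method. The exponent $C$ is very large, and we have not tried to reduce it. Theorem 3 shows that the sample size must be at least quadratic in $p$, so when $n\ll p$ only partial recovery can be guaranteed in this model. Networks with gaussian nodes are not covered. We also leave open whether $\delta^{-k}$ can be replaced by a polynomial in the table size and $1/\delta$.

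## Appendix: Consistency of Noisy Screening

Convolution with a narrow smooth kernel preserves conditions B and C and changes $\rho$ arbitrarily little in $L^1$. We may therefore assume that $\rho$ is smooth, in which case $\int|\partial_j\rho|\le\phi$. Condition B gives $r_v\le1/\delta$ and $D\le p\delta^{-k-1}$. Also, $k\le\log_2N\le\mu$. Numerical inequalities involving $\mu$ or $K$ are asserted for sufficiently large $C_0$.

We write $E_\theta$ for expectation over one observation, and $\Pr$ and $\mathbb E$ for probability and expectation over all randomness. For a smooth vector field $\xi$ on $\Theta$, put

$$\partial_\xi=\sum_j\xi_j\partial_j,\qquad \Psi_\xi=\frac{\operatorname{div}(\rho\xi)}{\rho}.$$

The numerator vanishes wherever $\rho$ does, and we set $\Psi_\xi=0$ there.

Lemma 1 is the reason that the ordering in step a.ii works.

**Lemma 1.** *Let $\theta\in\Theta$.*

*i. Every assignment of values to $j$ variables has probability at least $\delta^j$.*

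*ii. Every nonempty family $\mathcal F$ of subsets of $V$ has a member $T$ such that, for all real coefficients $c_{T'}$,*
$$E_\theta\Big(B_T-\sum_{T'\in\mathcal F\setminus\{T\}}c_{T'}B_{T'}\Big)^2\ge(\delta/2)^{|T|}.$$

**Proof.** Number the nodes in a topological order of $G$. For a set $T$ and an assignment $a$, let $E_a$ denote expectation when the variables are generated in this order with $X_T$ held at $a$. Put $q_T=\prod_{u\in T}q_u(X_u\mid X_{Pa(u)})$, so that $q_T\ge\delta^{|T|}$. By equation 2.1, for every function $f$,

$$E_\theta[f\,\mathbf 1\{X_T=a\}]=E_a[f\,q_T].\tag{A.1}$$

Taking $f=1$ proves part i.

For part ii, choose $T\in\mathcal F$ to maximize $\sum_{u\in T}2^u$, and define

$$\psi=q_T^{-1}\prod_{u\in T}\big(\mathbf 1\{X_u=1\}-\mathbf 1\{X_u=0\}\big).$$

Equation A.1 gives $E_\theta\psi^2\le(2/\delta)^{|T|}$ and

$$E_\theta[\psi B_{T'}]=\sum_{a\in\{0,1\}^T}(-1)^{|T|-\sum_ua_u}E_a[B_{T'}].$$

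This equals 1 for $T'=T$. For any other $T'\in\mathcal F$, the largest element $u$ of the symmetric difference lies in $T\setminus T'$. The variables in $T'\cap T$ are held fixed, and those in $T'\setminus T$ precede $u$. Therefore $E_a[B_{T'}]$ does not depend on $a_u$, and the sum vanishes. It follows that $\psi$ has inner product 1 with $B_T-\sum c_{T'}B_{T'}$. The Cauchy–Schwarz inequality completes the proof. □

Lemma 2 bounds the probability that a quantity selected from data is close to zero.

**Lemma 2.** *Let $Y$ have a conditional density $\ell_\theta(y)$ that is positive and smooth in $\theta$, and let $F$ be an event determined by $Y$. Let $\beta(\theta,y)$ be smooth in $\theta$. Suppose that $\partial_\xi\beta\ge c>0$ for all $\theta\in\Theta$ and $y\in F$. Then, for $t>0$,*

$$\Pr(F,\ |\beta|<t)\le\frac tc\,\mathbb E\Big[\mathbf 1_F\big(|\Psi_\xi|+|\partial_\xi\log\ell_\theta(Y)|\big)\Big].$$

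**Proof.** Let $\chi(s)=\max\{-t,\min(s,t)\}$. For fixed $y\in F$, we have $c\,\mathbf 1\{|\beta|<t\}\le\partial_\xi\chi(\beta)$ for almost all $\theta$. Since $\rho$ has compact support, integration by parts gives

$$c\int\mathbf 1\{|\beta|<t\}\,\rho\ell\,d\theta\le-\int\chi(\beta)\operatorname{div}(\rho\ell\xi)\,d\theta\le t\int|\Psi_\xi+\partial_\xi\log\ell|\,\rho\ell\,d\theta.$$

Integrate over $y\in F$. □

A removable node may have children in $G$, so its conditional distribution need not be one of the perturbed tables. Lemma 3 shows that it is smoothed nonetheless.

**Lemma 3.** *Let $v$ be removable from $W$ with blanket $S$, and put $f_\theta(x)=P_\theta(X_v=1\mid X_S=x_S)$. For each $T\subseteq S$ there is a smooth vector field $\xi=\xi^T$ such that*

$$\partial_\xi P_\theta(x_{W\setminus\{v\}})=0,\qquad \partial_\xi f_\theta=B_T,\qquad \mathbb E|\Psi_\xi|\le5N^5.$$

**Proof.** Let $H$ be a DAG witnessing removability, and recall that $|S|\le k$. Define

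$$h_\theta(x)=B_T(x)\,\frac{\mathbf 1\{x_v=1\}-\mathbf 1\{x_v=0\}}{P_\theta(x_v\mid x_S)}.$$

By lemma 1.i, $|h_\theta|\le\bar h:=\delta^{-k-1}$. For small $|t|$, the distribution $P^t=P_\theta(1+th_\theta)$ is obtained by changing only the table of $v$ in the factorization over $H$. This change replaces $f_\theta$ by $f_\theta+tB_T$. It leaves the law of $X_{W\setminus\{v\}}$ unchanged, because that set is ancestral in $H$.

Since $H$ and $G$ are equivalent, $P^t=P_{\theta(t)}$, where $\theta(t)$ lists the conditional probabilities of $P^t$ over $G$. Set $\xi(\theta)=\theta'(0)$. The first two claims follow from the chain rule.

For the coordinate $\theta_j=q_w(x\mid a)$, differentiation gives

$$\xi_j=E_\theta\big[(\mathbf 1\{X_w=x\}-\theta_j)\,h_\theta\ \big|\ X_{Pa(w)}=a\big].$$

Thus $|\xi_j|\le\bar h$. By equation 2.1, $|\partial_j\log P_\theta(x)|\le1/\delta$. The same bound holds for marginal probabilities, so $|\partial_jh_\theta|\le2\bar h/\delta$. The derivative of a conditional expectation is the conditional expectation of the derivative plus the conditional covariance with $\partial_j\log P_\theta$. Hence

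$$|\partial_j\xi_j|\le\bar h+2\bar h/\delta+\bar h/\delta\le4\bar h/\delta.$$

Consequently, $\mathbb E|\Psi_\xi|\le D\bar h(\phi+4/\delta)\le5p\phi\delta^{-2k-3}\le5N^5$. □

Lemma 4 is the sure screening property and the main part of the proof.

**Lemma 4.** *Fix $W$ and a node $v$ that is removable from $W$ with blanket $S$. Step a includes $S$ among the candidates for $v$ with probability at least $1-2^{-\mu/4}-2/K$.*

**Proof.** We may assume that $S\ne\emptyset$. Put $U=W\setminus\{v\}$, and call the columns of the first sample indexed by $U$ the *design*.

*Step 1: An ideal run.* Let $b_T(\theta)=\hat E[B_Tf_\theta]$ for $T\subseteq U$. Since $f_\theta=P_\theta(X_v=1\mid X_U)$, the difference $\hat b_T-b_T(\theta)$ is, given $\theta$, an average of independent centered variables in $[-1,1]$. By Hoeffding's inequality, outside an event of probability at most $4p^{2k}e^{-K/2}\le1/K$,

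$$|\hat EB_T-E_\theta B_T|\le K^{-4}\quad\text{and}\quad|\hat b_T-b_T(\theta)|\le K^{-4}\tag{A.2}$$

for all nonempty $T\subseteq U$ with $|T|\le2k$.

Call the design *regular* if step a.ii gives $Q_{TT}^2\ge\gamma_i$ for all $T$, at every level $i$, for every family of at most $K^2$ nonempty subsets of $U$ of size at most $k_i$. This is a property of the design alone.

Equation A.2 implies regularity. Indeed, $\hat\Gamma$ is then within $K^{-2}\le\gamma_i/2$ of the population Gram matrix $\Gamma$ in operator norm, so $A\succeq\Gamma$. By lemma 1.ii, the largest residual at each step of the ordering is at least $\gamma_i$. That residual equals $Q_{TT}^2$.

The *ideal run* uses $b(\theta)$ in place of $\hat b$. Fix $\theta$ and a first sample satisfying equation A.2. Given identical earlier lists, the means of the next vector $z$ in the two runs differ by at most

$$\|Q^{-1}\|\,\|\hat b-b\|\le K^{1/2}K^{-3}.$$

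The noise has standard deviation at least $K^{-1/2}$, so the two laws of $z$ are within $K^{-2}$ in total variation. Summing over the schedules, the two runs can be coupled to agree except with probability $1/K$. It remains to show that the ideal run has a regular design and misses $S$ with probability at most $2^{-\mu/4}$.

*Step 2: Large coefficients survive.* Let $f$ be any function with $|f|\le1$, and let $d_T=\hat E[B_Tf]$. Then $(c^\top d)^2\le c^\top\hat\Gamma c\le c^\top Ac$ for every $c$. Taking $c=A^{-1}d$ gives

$$\|Q^{-1}d\|\le1.\tag{A.3}$$

In particular, $\beta=Q^{-1}b(\theta)$ has norm at most 1.

Let $\mathcal G$ be the event that every gaussian coordinate drawn for $v$ has absolute value at most $\mu$. Then

$$\Pr(\mathcal G^c)\le2^{\mu+1}K^2e^{-\mu^2/2}\le2^{-\mu/2}.$$

On $\mathcal G$, a schedule ending in $m$ keeps every $T\in\mathcal F$ with

$$|\beta_T|\ge3\mu2^{-m}.\tag{A.4}$$

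Indeed, such a set has $|z_T|\ge2\mu2^{-m}$. Any set $T'$ with a score that large has $|\beta_{T'}|\ge\mu2^{-m}$, and by equation A.3 there are at most $4^m\le K$ of these.

*Step 3: One level.* Fix an ordering of $S$. Its *level-$i$ blocks* are obtained by cutting it into consecutive groups of $2^i$ elements, the last possibly shorter. Each is a union of one or two blocks of the preceding level. The only level-$L$ block is $S$.

We select one schedule for the analysis. Put $M_0=m_0=\mu$. For $i\ge1$, let $M_i$ be the least $m\in(M_{i-1},2\mu]$ for which the list of $(M_1,\dots,M_{i-1},m)$ contains all level-$i$ blocks. Put $M_i=\infty$ if there is no such $m$ or if $M_{i-1}=\infty$. If $M_L<\infty$, then $S$ is a candidate.

Fix a schedule $(m_1,\dots,m_{i-1})$, write $m'=m_{i-1}$, and define

$$F=\{\text{the design is regular},\ M_1=m_1,\dots,M_{i-1}=m_{i-1}\}.$$

Let $Y$ consist of the design and the vectors $z$ belonging to the schedules

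$$(m_1,\dots,m_{l-1},s),\qquad 1\le l\le i-1,\quad m_{l-1}<s\le m_l.\tag{A.5}$$

Then $Y$ determines $F$. It also determines the family $\mathcal F$ and the matrix $Q$ used at level $i$, which are the same for every one-term extension of the fixed schedule. On $F$, each level-$i$ block $T$ belongs to $\mathcal F$.

Fix such a block and take $\xi=\xi^T$ from lemma 3. Then $\partial_\xi b=\hat\Gamma e_T$. Since $\hat\Gamma=QQ^\top-\gamma_iI/2$ and $Q$ is triangular, on $F$ we have

$$\partial_\xi\beta_T=Q_{TT}-\frac{\gamma_i}{2Q_{TT}}\ge\frac{\sqrt{\gamma_i}}2.\tag{A.6}$$

The density $\ell_\theta(Y)$ is the probability of the design times one gaussian density for each schedule in equation A.5. Each of these schedules has a family and a matrix $Q$ determined by earlier components of $Y$. By lemma 3, the probability of the design has derivative zero along $\xi$. Each $s\in(\mu,m']$ occurs exactly once in equation A.5, so

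$$\partial_\xi\log\ell_\theta(Y)=\sum_{s=\mu+1}^{m'}2^s\zeta_s,\qquad \zeta_s=\langle g^{(s)},\partial_\xi\beta^{(s)}\rangle,$$

where $g^{(s)}$ and $\beta^{(s)}$ are the noise vector and mean vector of the corresponding schedule.

Equation A.3 with $f=B_T$ gives $\|\partial_\xi\beta^{(s)}\|\le1$. This vector is determined before $g^{(s)}$ is drawn. Thus $\zeta_s$ is conditionally a centered gaussian variable with variance at most 1, and

$$\mathbb E[\mathbf 1_F|\zeta_s|]\le\mu\Pr(F)+\mathbb E(|\zeta_s|-\mu)_+\le\mu\Pr(F)+e^{-\mu^2/2}.\tag{A.7}$$

Let $m'<m\le2\mu$. On $F\cap\mathcal G$, the event $M_i>m$ forces one of at most $k$ blocks to violate equation A.4. Apply lemma 2 to each block, using equations A.6 and A.7. This gives

$$\Pr(F\cap\mathcal G,\ M_i>m)\le J_i\,2^{m'-m}\{\Pr(F)+e(F)\},\tag{A.8}$$

where, with the sum running over the level-$i$ blocks,

$$J_i=\frac{12k\mu^2}{\sqrt{\gamma_i}},\qquad e(F)=2^{-\mu}\sum_T\mathbb E[\mathbf 1_F|\Psi_{\xi^T}|]+e^{-\mu^2/2}.$$

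Equation A.8 also holds for $m=m'$, since $J_i\ge1$. For fixed $i$, the events $F$ are disjoint and there are at most $2^\mu$ of them. Hence, by lemma 3,

$$\sum_Fe(F)\le5kN^52^{-\mu}+2^\mu e^{-\mu^2/2}\le2^{-\mu/2}.\tag{A.9}$$

*Step 4: All levels.* Define

$$Z_i=2^{\{\min(M_i,\,2\mu+1)-2\mu-1\}/2},\qquad a_i=\mathbb E[Z_i\,\mathbf 1\{\text{the design is regular}\}].$$

Then $0<Z_i\le1$, with equality if $M_i=\infty$, and $a_0\le2^{-\mu/2}$.

On $F$, the variable $Z_{i-1}$ has a constant value $Z_F$. If $\min(M_i,2\mu+1)=m'+j+1$, then $M_i>m'+j$ and $Z_i=2^{(j+1)/2}Z_F$. Since $\sum_{j\ge0}2^{(j+1)/2}2^{-j}<5$, equation A.8 gives

$$\mathbb E[Z_i\mathbf 1_{F\cap\mathcal G}]\le5J_iZ_F\{\Pr(F)+e(F)\}.$$

Sum over $F$, and add the contributions of $\mathcal G^c$ and of the event $M_{i-1}=\infty$, on which $Z_i=Z_{i-1}$. By equation A.9,

$$a_i\le5J_i(a_{i-1}+2^{-\mu/2})+2^{-\mu/2}.$$

Induction gives $a_L\le2^{-\mu/2}\prod_{i=1}^L(11J_i)$.

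Because block sizes double, $\sum_{i=1}^Lk_i\le4k$. Hence $\prod_i\gamma_i^{-1/2}\le(2/\delta)^{2k}\le N^4$, and

$$\prod_{i=1}^L(11J_i)\le(132\mu^3)^{1+\log_2\mu}N^4\le2^{\mu/4}.$$

The probability of a regular design with $M_L=\infty$ is therefore at most $a_L\le2^{-\mu/4}$. □

Define a sequence depending only on $G$ as follows. Let $W_1=V$, let $v_l$ be the smallest removable node of $W_l$, and let $W_{l+1}=W_l\setminus\{v_l\}$. For the analysis, perform steps a and b on every $W_l$, whether or not the algorithm reaches it. Lemma 5 concerns the resulting tests.

**Lemma 5.** *With probability at least $1-2/K$, all of these tests are accurate, and the second sample estimates the log probability of every assignment to at most $k+2$ variables within $K^{-14}/10$.*

**Proof.** We first show that each linked triple has a direction $\xi$, a sum of distinct coordinate vectors, with $\partial_\xi\Lambda\ge1$.

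If $u\to w$ in $G$, use the entries $q_w(1\mid a)$ with $a_u=1$. Then $\partial_\xi\log\pi_{11}\ge1$ and $\partial_\xi\log\pi_{10}\le-1$, while $\pi_{00}$ and $\pi_{01}$ are unchanged. The case $w\to u$ is symmetric. If $u$ and $w$ have a common child $c\in R$, use the entries $q_c(1\mid a)$ with $a_u=a_w=1$. Then $\partial_\xi\log\pi_{11}\ge1$, and the other three probabilities are unchanged.

Let $Y$ consist of the first sample and all vectors $g$. The law of these vectors does not depend on $\theta$. For all the directions just described,

$$|\Psi_\xi|+|\partial_\xi\log\ell_\theta(Y)|\le\Xi:=\sum_j\frac{|\partial_j\rho|}{\rho}+\frac{DK^9}{\delta},\qquad \mathbb E\,\Xi\le K^{10}.$$

The variable $Y$ determines the sequence of tested triples, whose length is at most $p^2K^2(p+2k^22^k)\le K^3$. Fix a position in this sequence. For each linked triple, apply lemma 2 to the event that this triple occupies that position. These events are disjoint. Hence the position holds a linked triple with $|\Lambda|<K^{-14}$ with probability at most $K^{-14}\,\mathbb E\,\Xi\le K^{-4}$. By a union bound, with probability at least $1-1/K$, every tested linked triple has $|\Lambda|\ge K^{-14}$.

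There are at most $(p/\delta)^{k+2}$ assignments to nonempty sets of at most $k+2$ variables. By Hoeffding's inequality, with probability at least $1-1/K$, the second sample estimates all their probabilities within $K^{-15}$. By lemma 1.i, their logarithms are then estimated within $K^{-14}/10$. Each $\Lambda$ is thus estimated within $0.4K^{-14}$. Since conditional independence implies $\Lambda=0$, all tests are accurate. □

**Proof of Theorem 2.** Apply lemma 4 to the $p$ fixed pairs $(W_l,v_l)$, and apply lemma 5. The total probability of failure is at most

$$p(2^{-\mu/4}+2/K)+2/K\le\varepsilon.$$

Suppose that no failure occurs and that the algorithm has reached $W_l$. The blanket of $v_l$ is among its candidates. By theorem 1, this blanket passes, no other candidate for $v_l$ passes, and no candidate for a smaller node passes. The algorithm therefore records this blanket and moves to $W_{l+1}$.

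The output is acyclic by construction. It has the adjacencies of $G$, because each $v_l$ receives its neighbors in $W_l$ as parents. Each recorded parent set is the parent set of that node in some DAG equivalent to $G$, so the v-structures at that node are those of $G$. This proves part i.

For part ii, $P_\theta$ factorizes over the output, which has at most $k$ parents per node. By lemma 5, the logarithm of each table entry is estimated within $K^{-14}/5$. The error in $\log P_\theta(x)$ is thus at most $pK^{-14}/5\le\varepsilon$. The bounds on observations and operations were established in section 3.1. □

## References

Blum, A., & Langley, P. (1997). Selection of relevant features and examples in machine learning. *Artificial Intelligence*, 97, 245–271.

Chandrasekaran, G., & Klivans, A. (2025). Learning juntas under Markov random fields. arXiv preprint.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*.

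Chickering, D. M., Heckerman, D., & Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5, 1287–1330.

Chickering, D. M., & Meek, C. (2015). Selective greedy equivalence search: Finding optimal Bayesian networks using a polynomial number of score evaluations. In *Proceedings of the 31st Conference on Uncertainty in Artificial Intelligence*.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., & Roth, A. (2015). Preserving statistical validity in adaptive data analysis. In *Proceedings of the 47th ACM Symposium on Theory of Computing*.

Fan, J., & Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, B*, 70, 849–911.

Franquesa Monés, M., Zhang, J., & Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

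Gaitonde, J., Moitra, A., & Mossel, E. (2024). Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. arXiv:2409.05284.

Gao, M., & Aragam, B. (2021). Efficient Bayesian network structure learning via local Markov boundary search. arXiv:2110.06082.

Kalai, A. T., Samorodnitsky, A., & Teng, S.-H. (2009). Learning and smoothed analysis. In *Proceedings of the 50th IEEE Symposium on Foundations of Computer Science*.

Kalisch, M., & Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research*, 8, 613–636.

Klivans, A., & Meka, R. (2017). Learning graphical models using multiplicative weights. In *Proceedings of the 58th IEEE Symposium on Foundations of Computer Science*.

Lauritzen, S. L. (1996). *Graphical models*. Oxford: Oxford University Press.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*.

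Mokhtarian, E., Akbari, S., Ghassami, A., & Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. In *Proceedings of the KDD'21 Workshop on Causal Discovery*.

Spielman, D. A., & Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 385–463.

Spirtes, P., Glymour, C., & Scheines, R. (2000). *Causation, prediction, and search*. Cambridge, MA: MIT Press.

Uhler, C., Raskutti, G., Bühlmann, P., & Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41, 436–463.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2), article 13.

Verma, T., & Pearl, J. (1991). Equivalence and synthesis of causal models. *Uncertainty in Artificial Intelligence*, 6, 255–268.

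Xu, S., Jia, B., & Liang, F. (2019). Learning moral graphs in construction of high-dimensional Bayesian networks for mixed data. *Neural Computation*, 31(6), 1183–1214.
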